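# Exact Controllability of Linear Stochastic Differential Equations with Partially Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^p$-exact controllability, $1<p<\infty$, of linear stochastic differential equations with bounded state coefficients, when the control enters the diffusion through a matrix of arbitrary rank. For deterministic measurable coefficients we find a necessary and sufficient condition, which does not depend on $p$. It applies to the class of all $L^p$-feasible controls. For constant coefficients, controllability by this class is decided by two rank conditions. For random coefficients it is equivalent to an observability inequality and to the solvability of an optimization problem. We make this explicit when the diffusion is control-free, and also under regularity and transversality hypotheses. An example shows that, with random coefficients, the answer can depend on $p$.

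**Keywords:** controlled stochastic differential equation, $L^p$-exact controllability, degenerate diffusion control, observability inequality, norm optimal control.

**AMS subject classification:** 93B05, 93B07, 93E20, 60H10.

## 1 Introduction

Fix $T>0$ and a $d$-dimensional standard Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. We study the system
$$dX=(AX+Bu)\,dt+\sum_{k=1}^d(C_kX+D_ku)\,dW_k,\qquad t\in[0,T],\tag{1.1}$$
with state in $\mathbb R^n$ and control in $\mathbb R^m$. We write $Cx=(C_1x,\dots,C_dx)$ and $Du=(D_1u,\dots,D_du)$, so that $D(t)$ maps $\mathbb R^m$ into $\mathbb R^{n\times d}$.

Following Wang–Yang–Yong–Yu [WYYY], we call (1.1) *$L^p$-exactly controllable* by a class of controls if that class can steer every $x\in\mathbb R^n$ to every $\xi\in L^p_{\mathcal F_T}(\Omega;\mathbb R^n)$. Their class $\mathcal U^p$ of *$L^p$-feasible* controls consists of the progressively measurable $u$ with
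$$Bu\in L^p_{\mathbb F}(\Omega;L^1(0,T)),\qquad Du\in L^p_{\mathbb F}(\Omega;L^2(0,T)).$$

Most of what is known concerns a surjective $D$. Peng [Pe] obtained a Kalman-type condition for constant coefficients. Liu–Peng [LP] and Bi–Sun–Xiong [BSX] treated time-varying coefficients, and Sun [Su] gave a Hautus test. For degenerate $D$ and constant coefficients, approximate controllability was characterized by Buckdahn–Quincampoix–Tessitore [BQT] and Goreac [Go]. Recently Lü–Wang [LW1] completed the classification for constant coefficients and square integrable controls. In that class, exact controllability forces $D$ to be surjective.

The class $\mathcal U^p$ behaves differently. Lü–Yong–Zhang [LYZ] showed that $dX=u\,dt$ is exactly controllable by controls that are merely integrable in time; see Goreac–Li–Zhang [GLZ] for a mean-field extension. In [WYYY, Section 3], controllability by $\mathcal U^p$ is studied for $D=0$ and for surjective $D$, and the intermediate case is posed as an open problem.

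The main theorem of [WYYY] equates exact controllability with an observability inequality, with the solvability of an optimization problem, and with the solvability of a norm optimal control problem. It is proved for certain reflexive spaces contained in $\mathcal U^p$, with restrictions on $p$ in the last two statements. For deterministic $D$, a reflexive space of controls can give exact controllability only if $D$ is surjective near $T$ (Proposition 5.2 below). The intermediate case therefore needs a different framework.

We assume throughout that $A,C$ are bounded and $1<p<\infty$. Our results are the following.

1. For random coefficients, the equivalence of controllability, observability and the solvability of the optimization problem extends to the whole class $\mathcal U^p$. No integrability of $B,D$ is needed (Theorems 3.1 and 5.1).
2. Our main result is a necessary and sufficient condition for deterministic coefficients (Theorem 4.2). Here $B,D$ are only measurable, so they may be unbounded and may change rank. The condition is deterministic and independent of $p$. This solves the open problem of [WYYY] for deterministic coefficients. The theorem also covers controls that are square integrable in time, and so extends the exact controllability part of [LW1] to time-varying systems.
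3. For random coefficients we characterize controllability by $\mathcal U^p$ when $D=0$ (Theorem 4.9). For $D$ of any rank we give a Gramian test under hypotheses (H2) and (H3) below (Theorem 4.10). For constant coefficients, controllability holds if and only if $\operatorname{Im}D+(B\ker D)^d=\mathbb R^{n\times d}$ and a Kalman-type condition is satisfied (Corollary 4.11).

For general random coefficients we do not obtain an explicit criterion. No criterion independent of $p$ exists in that generality: the system in Example 4.12 has bounded continuous coefficients, and is controllable for $p<2$ but not for $p>2$.

Section 2 collects preliminaries, and Section 3 proves the duality theorem. The controllability criteria occupy Section 4. Norm optimal controls are discussed in Section 5.

## 2 Preliminaries

We put $q=p/(p-1)$ and write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For an interval $I$, let $|f|_{r,I}$ be the $L^r(I)$ norm of a path, and let $\|f\|_{q,r,I}=\||f|_{r,I}\|_q$. We omit $I$ when $I=[0,T]$.

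For $z=(z_1,\dots,z_d)\in\mathbb R^{n\times d}$ we have $C^*z=\sum_kC_k^\top z_k$ and $D^*z=\sum_kD_k^\top z_k$. For a subspace $N\subseteq\mathbb R^n$, $\pi_N$ is the orthogonal projection onto $N$, and $N^d$ is the space of matrices with columns in $N$. A dagger denotes the Moore–Penrose inverse, and $K$ is a generic constant. Our standing hypothesis is that of [WYYY].

**(H1)** All coefficients are progressively measurable, and $A,C_1,\dots,C_d$ are bounded.

To treat two classes of controls at once, fix $\theta\in\{0,1\}$ and set
$$\Lambda u=(Bu,Du,\theta u),\qquad c(u)=|Bu|_1+|Du|_2+\theta|u|_2 .$$
Let $\mathcal U^p_\theta$ consist of the progressively measurable $u$ with $\|c(u)\|_p<\infty$. Then $\mathcal U^p_0=\mathcal U^p$. If $|B|_2$ and $D$ are bounded, then $\mathcal U^p_1=L^p_{\mathbb F}(\Omega;L^2(0,T;\mathbb R^m))$.

We identify $u$ with $\Lambda u$. This makes $\mathcal U^p_\theta$ the closed subspace $\{f:\Lambda\Lambda^\dagger f=f\}$ of
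$$L^p_{\mathbb F}(\Omega;L^1)\times L^p_{\mathbb F}(\Omega;L^2)\times L^p_{\mathbb F}(\Omega;L^2).$$
By the usual estimate for (1.1), $\mathbb Ku=X(T;0,u)$ defines a bounded operator from this Banach space into $L^p_{\mathcal F_T}(\Omega;\mathbb R^n)$. Exact controllability means that $\mathbb K$ is onto.

The adjoint equation is
$$dY=-(A^\top Y+C^*Z)\,dt+Z\,dW.\tag{2.1}$$
An adapted solution on $I$ is an *$L^q$-solution* if $\|Y\|_{q,\infty,I}+\|Z\|_{q,2,I}<\infty$. It is *unobserved* if $B^\top Y+D^*Z=0$ a.e. on $I\times\Omega$. By [BDHPS], every $\eta\in L^q_{\mathcal F_b}$ is the terminal value of exactly one $L^q$-solution on $I=[a,b]$, and
$$\|Y\|_{q,\infty,I}+\|Z\|_{q,2,I}\le K\|\eta\|_q.\tag{2.2}$$

One may also prescribe $Z$ and the value $Y(\tau)$ at a stopping time $\tau$, and solve forward on $I=[\tau,b]$. If $b-\tau\le h$, the Gronwall and Burkholder–Davis–Gundy (BDG) inequalities give
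$$\|Y\|_{q,\infty,I}+h^{-1/2}\|A^\top Y+C^*Z\|_{q,1,I}\le K\big(\|Y(\tau)\|_q+\|Z\|_{q,2,I}\big).\tag{2.3}$$
The constants in (2.2) and (2.3) do not depend on the interval.

For $u\in\mathcal U^p$ and an $L^q$-solution on $[0,T]$, Itô's formula yields
$$\mathbb E\langle X(T),Y(T)\rangle=\langle x,Y(0)\rangle+\mathbb E\int_0^T\langle u,B^\top Y+D^*Z\rangle\,dt.\tag{2.4}$$

We measure the observation path by path. For fixed $\omega$, a bounded measurable function $y$ and a square integrable function $z$, define
$$[y,z]_I=\sup\Big\{\int_I\langle u,B^\top y+D^*z\rangle\,dt\ :\ u:[0,T]\to\mathbb R^m\text{ measurable},\ c(u)\le1\Big\}.\tag{2.5}$$
This is a seminorm in $(y,z)$, and it is increasing and subadditive in $I$. It vanishes exactly when $B^\top y+D^*z=0$ a.e. on $I$. Moreover,
$$[y,z]_I\le|y|_{\infty,I}+|z|_{2,I}.\tag{2.6}$$

**Lemma 2.1.** *There are jointly measurable $u_j(t,\omega)$, $j\ge1$, with $c(u_j)\le1$, such that the supremum in (2.5) may be restricted to the $u_j$. They are deterministic if $B,D$ are.*

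*Proof.* Let $(f_j)$ be dense in $L^2(0,T;\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R^m)$. Put $u_j=\Lambda^\dagger f_j/c(\Lambda^\dagger f_j)$, or $u_j=0$ if the denominator vanishes. Any $u$ with $c(u)<\infty$ is the limit, for the seminorm $c$, of its truncations $u'=u1_{\{|\Lambda u|\le k\}}$. Since $c(u'-\Lambda^\dagger f_j)\le K|\Lambda u'-f_j|_2$, the $u_j$ approximate every $u$ with $c(u)=1$. ∎

For $\theta=0$ the seminorm can often be written down. Let $P$ be the orthogonal projection of $\mathbb R^{n\times d}$ onto $\operatorname{Im}D$. Let $Q$ be that of $\mathbb R^n$ onto $B\ker D$, and put
$$H=(I_n-Q)BD^\dagger .$$

**Lemma 2.2.** *If $\theta=0$ and $|H|_2<\infty$, then*
$$[y,z]_I\le|Qy|_{\infty,I}+|H^*y+Pz|_{2,I}\le(2+|H|_2)\,[y,z]_I .$$

*Proof.* The pairs $(Bu,Du)$ are exactly the pairs $(Qv+Hw,Pw)$. Indeed, given $u$, take $v=QBu$ and $w=Du$. Given $(v,w)$, take
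$$u=D^\dagger w+B_0^\dagger(v-BD^\dagger w),\qquad B_0=B(I_m-D^\dagger D),$$
and use $DB_0^\dagger=0$ and $BB_0^\dagger=Q$. In both cases the integrand in (2.5) equals $\langle v,Qy\rangle+\langle w,H^*y+Pz\rangle$. In the first case $|v|_1+|w|_2\le c(u)$. In the second, $c(u)\le|v|_1+(1+|H|_2)|w|_2$. ∎

The next lemma consists of the dual Doob inequality and Stein's inequality. We recall the short proof.

**Lemma 2.3.** *For a jointly measurable $f$, let $\bar f$ be a progressively measurable version of $\mathbb E[f(t)|\mathcal F_t]$. Then $\|\bar f\|_{p,r}\le K\|f\|_{p,r}$ for $r=1,2$.*

*Proof.* For $0\le g\in L^q(\Omega)$, Doob's inequality gives
$$\mathbb E\big[g|\bar f|_1\big]\le\mathbb E\int_0^T\mathbb E[g|\mathcal F_t]\,|f(t)|\,dt\le p\|g\|_q\|f\|_{p,1}.$$
This is the case $r=1$, which also holds trivially for $p=1$. For $r=2$ and $p\ge2$, apply it to $|f|^2$ with exponent $p/2$. The map $f\mapsto\bar f$ is self-adjoint, so the case $p<2$ follows by duality. ∎

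## 3 Duality and Observability Inequality

**Theorem 3.1.** *Let (H1) hold. System (1.1) is $L^p$-exactly controllable by $\mathcal U^p_\theta$ if and only if there is $K$ such that all $L^q$-solutions of (2.1) on $[0,T]$ satisfy*
$$\|Y(T)\|_q\le K\,\big\|[Y,Z]\big\|_q.\tag{3.1}$$

*Proof.* By the closed range theorem, a bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. Write $\eta=Y(T)$ and $O=[Y,Z]$. It suffices to show that $\|\mathbb K^*\eta\|$ and $\|O\|_q$ are comparable.

By (2.4) and Hölder's inequality, $\|\mathbb K^*\eta\|\le\|O\|_q$.

For the converse, let $j(\omega)$ be the first index for which $u_j$ makes the integral in (2.5) at least $O/2$. Put $f=O^{q-1}\Lambda u_{j(\omega)}$. Its norm in $L^p(L^1)\times L^p(L^2)\times L^p(L^2)$ is at most $K\|O\|_q^{q-1}$, and
$$\mathbb E\int_0^T\langle f,(Y,Z,0)\rangle\,dt\ge\tfrac12\|O\|_q^q .$$
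Since $(Y,Z)$ is adapted, replacing $f$ by $\bar f$ leaves the left side unchanged. Since the projection $\Lambda\Lambda^\dagger$ is adapted, $\Lambda\Lambda^\dagger\bar f=\bar f$. By Lemma 2.3, $\bar f$ is thus an element of $\mathcal U^p_\theta$ of norm at most $K\|O\|_q^{q-1}$. Hence $\|O\|_q\le K\|\mathbb K^*\eta\|$. ∎

Projecting pathwise controls onto adapted ones is also the idea behind the lifting of Lü–Wang [LW2], where $D$ is right invertible.

## 4 Exact Controllability

### 4.1 The case of deterministic coefficients

In this subsection (H1) holds and all coefficients are deterministic. The seminorm (2.5) is then deterministic too.

**Definition 4.1.** Let $V_q(t)$ be the space of $y\in\mathbb R^n$ for which there is an unobserved $L^q$-solution on $[t,T]$ with $Y(t)=y$. In particular, $V_q(T)=\mathbb R^n$. For $t>0$ put
$$\mu_t(y)=\lim_{s\uparrow t}\,[y,0]_{[s,t]},\qquad V_q^-(t)=\{y\in V_q(t):\mu_t(y)=0\}.$$
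We write $V=V_2$ and $V^-=V_2^-$. We say that $D$ *covers* a subspace $N$ on $I$ if every $\zeta\in L^2(I;N^d)$ equals $\pi_NDu$ on $I$ for some deterministic $u$ with $c(u)<\infty$.

The space $V(t)$ is a time-dependent counterpart of the invariant subspaces in [BQT, Go, LW1]. Proposition 4.5 computes it from a matrix ordinary differential equation. Passing to $V^-(t)$ discards the directions in which the drift can act, at bounded cost, immediately before $t$.

**Theorem 4.2.** *Let (H1) hold with deterministic coefficients, and let $\theta\in\{0,1\}$. The following are equivalent.*

*(i) System (1.1) is $L^p$-exactly controllable by $\mathcal U^p_\theta$ for some $p\in(1,\infty)$.*

*(ii) The same holds for every $p\in(1,\infty)$.*

*(iii) $V(0)=\{0\}$, and the following two conditions hold.*

- ***(R)** For each $t\in[0,T)$, $\pi_{V(r)}\to\pi_{V(t)}$ as $r\downarrow t$, and $D$ covers $V(t)$ on some interval $[t,t+h]$, $h>0$.*
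- ***(L)** For each $t\in(0,T]$, $D$ covers $V^-(t)$ on some interval $[t-h,t]$, $h>0$.*

The proof uses the two quantities
$$\varepsilon_I(N)=\sup_{y\in N,\ |y|\le1}[y,0]_I,\qquad \delta_I(N)=\inf\big\{[0,z]_I:z\in L^2(I;N^d),\ |z|_{2,I}=1\big\},$$
with $\delta_I(\{0\})=1$. Both lie in $[0,1]$, and $\delta_I(N)$ does not decrease when $I$ shrinks. By the closed range theorem, $D$ covers $N$ on $I$ if and only if $\delta_I(N)>0$.

For scalar $\varphi$ we have $c(\varphi u)\le|\varphi|_\infty c(u)$. Expanding in an orthonormal basis of $N$, we deduce
$$[y,0]_I\le n\,\varepsilon_I(N)\,|y|_{\infty,I}\quad\text{for every bounded $N$-valued function }y.\tag{4.1}$$
If $\gamma=\|\pi_N-\pi_{N'}\|<1$, then (2.6) gives
$$\varepsilon_I(N')\le\varepsilon_I(N)+\gamma,\qquad\delta_I(N')\ge\delta_I(N)-2\gamma.\tag{4.2}$$

**Lemma 4.3.** *Let $t\in[0,T]$ and $q\in(1,\infty)$.*

*(a) Every unobserved $L^q$-solution on $[t,T]$ satisfies $Y(t)\in V_q(t)$ a.s.*

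*(b) Every $\zeta\in L^q_{\mathcal F_t}$ is the initial value of an $L^q$-solution on $[t,T]$ with*
$$\|[Y,Z]_{[t,T]}\|_q\le K\|\operatorname{dist}(\zeta,V_q(t))\|_q,$$
*where $K$ does not depend on $t$.*

*(c) Suppose that all $L^q$-solutions on $[t,T]$ satisfy*
$$\|Z\|_{q,2,[t,T]}\le K_t\big(\|Y(t)\|_q+\|[Y,Z]_{[t,T]}\|_q\big).\tag{4.3}$$
*Then they also satisfy $\|\operatorname{dist}(Y(t),V_q(t))\|_q\le K_t'\|[Y,Z]_{[t,T]}\|_q$.*

*(d) $\varepsilon_{[t,r]}(V_q(t))\to0$ as $r\downarrow t$ if $t<T$, and $\varepsilon_{[s,t]}(V_q^-(t))\to0$ as $s\uparrow t$ if $t>0$.*

*Proof.* We first average over the past. Let $\mathcal G$ be generated by the increments of $W$ on $[t,T]$. For scalar $g\in L^p_{\mathcal F_t}$, put $\mathcal A_g\xi=\mathbb E[g\xi|\mathcal G]$. Since $g$ is independent of $\mathcal G$, the conditional Hölder inequality gives
$$\big\|\mathbb E[|g\xi|\,|\mathcal G]\big\|_q\le\|g\|_p\|\xi\|_q .$$
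For $s\ge t$, the operator $\mathcal A_g$ maps $\mathcal F_s$-measurable variables to functions of the increments on $[t,s]$. It commutes with deterministic coefficients and with time integrals. It also commutes with Itô integrals over $[t,s]$: this is clear for step integrands, and follows in general from BDG.

Consequently, $\mathcal A_g$ maps an $L^q$-solution $(Y,Z)$ on $[t,T]$ to an $L^q$-solution that is independent of $\mathcal F_t$ and starts from $\mathbb E[gY(t)]$. By Lemma 2.1,
$$\|[\mathcal A_gY,\mathcal A_gZ]_{[t,T]}\|_q\le\|g\|_p\|[Y,Z]_{[t,T]}\|_q.\tag{4.4}$$

(a) By (4.4), $\mathbb E[gY(t)]\in V_q(t)$ for every $g$.

(b) Let $(e_i)$ be an orthonormal basis of $V_q(t)$. Using $\mathcal A_1$, choose unobserved $L^q$-solutions $(Y^i,Z^i)$ that start from $e_i$ and are independent of $\mathcal F_t$. Then $\sum_i\langle\zeta,e_i\rangle(Y^i,Z^i)$ is an unobserved $L^q$-solution. Add the solution with $Z=0$ that starts from $\zeta-\pi_{V_q(t)}\zeta$, and use (2.3) and (2.6).

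(c) For $y\in\mathbb R^n$, let $\phi(y)$ be the infimum of $\|[Y,Z]_{[t,T]}\|_q$ over the $L^q$-solutions with $Y(t)=y$. This is a seminorm on $\mathbb R^n$. If $\phi(y)=0$, a minimizing sequence is Cauchy by (4.3) and (2.3), and its limit is unobserved. Thus $\ker\phi\subseteq V_q(t)$, and so $\operatorname{dist}(y,V_q(t))\le K\phi(y)$. For a unit vector $x\perp V_q(t)$, (4.4) now gives
$$|\mathbb E[g\langle x,Y(t)\rangle]|\le K\|g\|_p\|[Y,Z]_{[t,T]}\|_q.$$
Take the supremum over $g$, and sum over an orthonormal basis of $V_q(t)^\perp$.

(d) If $(Y,Z)$ is unobserved and $Y(t)=y$, then
$$[y,0]_{[t,r]}\le|Y-y|_{\infty,[t,r]}+|Z|_{2,[t,r]}\to0 .$$
Apply this to a basis of $V_q(t)$. The second limit follows likewise from the definition of $V_q^-(t)$. ∎

For $I=[a,b]$ with $\delta_I(N)>0$, set
$$\kappa_I(N)=\frac{\varepsilon_I(N)+\sqrt{b-a}}{\delta_I(N)}.$$

**Lemma 4.4.** *For each $q\in(1,\infty)$ there are $\kappa_q,K_q>0$, independent of $I$ and $N$, with the following property. Suppose $\kappa_I(N)\le\kappa_q$. Let $\tau$ be a stopping time with values in $I$, and put $I'=[\tau,b]$. Then every $L^q$-solution on $I'$ satisfies*
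$$\begin{aligned}\|Y-Y(\tau)\|_{q,\infty,I'}+\|Z\|_{q,2,I'}\le{}&K_q\kappa_I(N)\|Y(\tau)\|_q\\&+\frac{K_q}{\delta_I(N)}\Big(\|[Y,Z]_{I'}\|_q+\|\operatorname{dist}(Y(b),N)\|_q\Big).\end{aligned}$$

*Proof.* All path norms are taken on $I'$, and processes are extended by zero to $I$. Put $Y'=\pi_{N^\perp}Y$, $Z'=\pi_{N^\perp}Z$ and $f=A^\top Y+C^*Z$. On $I'$, the process $Y'+\int_\tau^\cdot\pi_{N^\perp}f\,ds$ is a martingale with integrand $Z'$. The Doob and BDG inequalities therefore give
$$\|Y'\|_{q,\infty}+\|Z'\|_{q,2}\le K\big(\|Y'(b)\|_q+\|f\|_{q,1}\big).$$
Along each path, (2.6) and (4.1) give
$$\delta_I(N)|\pi_NZ|_2\le[0,\pi_NZ]\le[Y,Z]+|Y'|_\infty+|Z'|_2+n\varepsilon_I(N)|Y|_\infty .$$
Combining these bounds with (2.3), we obtain
$$\|Z\|_{q,2}\le\frac K{\delta_I(N)}\big(\|[Y,Z]\|_q+\|Y'(b)\|_q\big)+K\kappa_I(N)\big(\|Y(\tau)\|_q+\|Z\|_{q,2}\big).$$
For small $\kappa_q$, the last occurrence of $Z$ is absorbed on the left. Finally, $\|Y-Y(\tau)\|_{q,\infty}\le\|f\|_{q,1}+K\|Z\|_{q,2}$. We conclude by (2.3), since $\sqrt{b-a}\le\kappa_I(N)$. ∎

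*Proof of Theorem 4.2.* Write (R)$_q$ and (L)$_q$ for the two conditions with $V_q$ in place of $V$.

**Step 1.** *Inequality (3.1) implies $V_q(0)=\{0\}$, (L)$_q$ and (R)$_q$.*

The first assertion is immediate. We claim next that there is $K$ such that
$$1\le K\big(\delta_I(N)+\varepsilon_I(N)+\sqrt{b-a}\big)\quad\text{whenever }I=[a,b],\ N\subseteq V_q(b).\tag{4.5}$$
We may assume $N\ne\{0\}$. Take $z\in L^2(I;N^d)$ with $|z|_{2,I}=1$. Solve (2.1) forward on $[0,b]$ with $Y(0)=0$ and $Z=z1_I$. The martingale $M=\int_a^\cdot z\,dW$ takes values in $N$, and
$$\|M\|_{q,\infty,I}\le K,\qquad\|Y-M\|_{q,\infty,I}\le K\sqrt{b-a}.$$
Continue the solution to $[b,T]$ by Lemma 4.3(b). Then (2.2), (3.1), (2.6) and (4.1) give
$$1=\|Z\|_{q,2,I}\le K\|[Y,Z]\|_q\le K\big([0,z]_I+\varepsilon_I(N)+\sqrt{b-a}\big).$$
This proves (4.5). Taking $N=V_q^-(t)$ and $I=[s,t]$, and letting $s\uparrow t$, we get (L)$_q$ from Lemma 4.3(d).

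We turn to right continuity at $t<T$. Let $y\in V_q(t)$, with a corresponding unobserved solution $Y$. By Lemma 4.3(a), $\mathbb EY(r)\in V_q(r)$, and $\mathbb EY(r)\to y$ as $r\downarrow t$.

Conversely, let $r_j\downarrow t$, $y_j\in V_q(r_j)$ and $y_j\to y$. Take an unobserved $L^q$-solution $(Y_j,Z_j)$ on $[r_j,T]$ starting from $y_j$, and extend it backward to $[0,r_j]$. By (2.2) and (2.6), $\|[Y_j,Z_j]\|_q\le K|y_j|$. By (3.1), a subsequence of $Y_j(T)$ converges weakly in $L^q$ to some $\eta$. Let $(Y,Z)$ be the solution with terminal value $\eta$.

For each $r>t$, the terminal values of the solutions that are unobserved on $[r,T]$ form a closed subspace of $L^q$. Hence $(Y,Z)$ is unobserved on $[t,T]$. Along the subsequence, $Y_j(t)\to Y(t)$ weakly, whereas
$$Y_j(t)=y_j+\mathbb E\Big[\int_t^{r_j}(A^\top Y_j+C^*Z_j)\,ds\,\Big|\,\mathcal F_t\Big]\to y\quad\text{in }L^q.$$
Thus $y\in V_q(t)$. Together, the two inclusions show that $\pi_{V_q(r)}\to\pi_{V_q(t)}$.

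Now Lemma 4.3(d) and (4.2) give $\varepsilon_{[t,r]}(V_q(r))\to0$. By (4.5), $\delta_{[t,r]}(V_q(r))$ stays away from zero as $r\downarrow t$. By (4.2) again, $\delta_{[t,r]}(V_q(t))>0$ for $r$ near $t$. This proves (R)$_q$.

**Step 2.** *Suppose that (R)$_{q_0}$ and (L)$_{q_0}$ hold for some $q_0\in(1,\infty)$. Then, for every $q\in(1,\infty)$ and $t\in[0,T]$, we have $V_q(t)=V_{q_0}(t)$ and (4.3) holds.*

Fix $q$, and call $t$ *good* if both conclusions hold at $t$. The time $T$ is good. Put $q_1=\min(q,q_0)$ and $q_2=\max(q,q_0)$. Choose $0<\kappa_*\le\min(\kappa_{q_1},\kappa_{q_2})$ such that
$$(K_{q_1}\kappa_*)^{q_1}<2^{-q_2}.\tag{4.6}$$

*Claim. Let $b$ be good, let $a<b$, and let $N$ be $V_{q_0}(b)$ or $V^-_{q_0}(b)$. If $\kappa_{[a,b]}(N)\le\kappa_*$, then $a$ is good.*

For any solution on $[a,b]$ and $a<s<b$,
$$[Y(b),0]_{[s,b]}\le[Y,Z]_{[a,b]}+|Y-Y(b)|_{\infty,[s,b]}+|Z|_{2,[s,b]}.$$
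Letting $s\uparrow b$ gives $\mu_b(Y(b))\le[Y,Z]_{[a,b]}$. The seminorm $\operatorname{dist}(\cdot,V_{q_0}(b))+\mu_b$ on $\mathbb R^n$ has kernel $V^-_{q_0}(b)\subseteq N$. Hence, with a constant depending on $b$,
$$\operatorname{dist}(Y(b),N)\le K\big(\operatorname{dist}(Y(b),V_{q_0}(b))+[Y,Z]_{[a,b]}\big).\tag{4.7}$$

Let $(Y,Z)$ be an $L^q$-solution on $[a,T]$. Since $b$ is good, (4.7) and Lemma 4.3(c) give
$$\|\operatorname{dist}(Y(b),N)\|_q\le K\|[Y,Z]_{[a,T]}\|_q .$$
Lemma 4.4 with $\tau=a$ then bounds $\|Z\|_{q,2,[a,b]}$ and $\|Y(b)\|_q$ by $K(\|Y(a)\|_q+\|[Y,Z]_{[a,T]}\|_q)$. Together with (4.3) at $b$, this gives (4.3) at $a$.

It remains to show $V_{q_1}(a)\subseteq V_{q_2}(a)$, since the reverse inclusion is trivial. We use a stopping argument of John–Nirenberg type. Let $(Y,Z)$ be an unobserved $L^{q_1}$-solution on $[a,T]$ with $Y(a)=y\neq0$. By Lemma 4.3(a), the goodness of $b$ and (4.7), $Y(b)\in N$ a.s. For $k\ge0$ put
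$$\tau_k=\inf\{s\ge a:|Y(s)|\ge2^k|y|\}\wedge b,\qquad\Omega_k=\{|Y|_{\infty,[a,b]}\ge2^k|y|\}.$$
Then $\Omega_k=\{|Y(\tau_k)|=2^k|y|\}\in\mathcal F_{\tau_k}$. The pair $1_{\Omega_k}(Y,Z)$ is an unobserved solution on $[\tau_k,b]$ that ends in $N$. On $\Omega_{k+1}$, the path moves at least $2^k|y|$ away from $Y(\tau_k)$. Lemma 4.4 therefore gives
$$\mathbb P(\Omega_{k+1})\le(K_{q_1}\kappa_*)^{q_1}\,\mathbb P(\Omega_k).$$
By (4.6), $Y(b)\in L^{q_2}$. By uniqueness for the backward equation, $(Y,Z)$ is an $L^{q_2}$-solution on $[a,b]$. Since $Y(b)\in V_{q_2}(b)$, Lemma 4.3(b) provides an unobserved $L^{q_2}$-continuation to $[b,T]$. Thus $y\in V_{q_2}(a)$, and the Claim is proved.

Let $t_*$ be the infimum of those $t$ for which all points of $[t,T]$ are good. If $t_*<T$, then (R)$_{q_0}$, Lemma 4.3(d) and (4.2) give
$$\kappa_{[t_*,r]}(V_{q_0}(r))\to0\quad\text{as }r\downarrow t_* .$$
By the Claim, $t_*$ is good. This is also true if $t_*=T$. If $t_*>0$, then (L)$_{q_0}$ and Lemma 4.3(d) give
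$$\kappa_{[s,t_*]}(V^-_{q_0}(t_*))\to0\quad\text{as }s\uparrow t_* .$$
All $s<t_*$ close to $t_*$ are then good, contrary to the definition of $t_*$. Hence $t_*=0$, and every time is good.

**Step 3.** If (i) holds, Theorem 3.1 and Step 1 give the conditions in (iii) for $V_q$. Step 2 shows that $V_q=V_2$, so (iii) holds.

If (iii) holds, apply Step 2 with $q_0=2$. For every $q$ we get $V_q(0)=\{0\}$ and (4.3) at $t=0$. Lemma 4.3(c) gives $|Y(0)|\le K\|[Y,Z]\|_q$. Then (4.3) and (2.3) give (3.1), which proves (ii). Clearly (ii) implies (i). ∎

We now compute $V(t)$. The use of Riccati equations in such questions goes back at least to Sîrbu–Tessitore [ST].

**Proposition 4.5.** *Put $(\tilde B,\tilde D)=(B,D)/(1+|B|+|D|)$. For $\lambda>0$, let $\Sigma_\lambda\ge0$ solve*
$$\begin{gathered}\dot\Sigma+\Sigma A+A^\top\Sigma+C^*\Sigma C=(\Sigma\tilde B+C^*\Sigma\tilde D)(\lambda I_m+\tilde D^*\Sigma\tilde D)^{-1}(\tilde B^\top\Sigma+\tilde D^*\Sigma C),\\ \Sigma(T)=I_n .\end{gathered}$$
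*Then $V(t)$ is the range of $\Sigma_0(t)=\lim_{\lambda\downarrow0}\Sigma_\lambda(t)$.*

*Proof.* Replacing $(B,D)$ by $(\tilde B,\tilde D)$ does not change the unobserved solutions. For the new system, linear-quadratic theory [Ta] gives the existence of $\Sigma_\lambda$ and the identity
$$\langle\Sigma_\lambda(t)x,x\rangle=\min_u\mathbb E\Big(|X(T)|^2+\lambda\int_t^T|u|^2ds\Big),\qquad X(t)=x .$$
So the limit exists, and $\langle\Sigma_0(t)x,x\rangle=\inf_u\mathbb E|X(T)|^2$. By the projection theorem and (2.4) on $[t,T]$, this infimum is zero if and only if $\langle x,\mathbb EY(t)\rangle=0$ for all unobserved $L^2$-solutions on $[t,T]$. By Lemma 4.3(a), this means $x\perp V(t)$. ∎

**Remark 4.6.** The other ingredients of Theorem 4.2 become pointwise under mild integrability.

- Let $\theta=0$ and $H\in L^2(0,T)$. By Lemma 2.2, $\mu_t(y)=0$ means that $Q(s)y\to0$ essentially as $s\uparrow t$. Covering $N$ on $I$ means that, for some $\delta>0$, $|P(s)z|\ge\delta|z|$ on $N^d$ for a.e. $s\in I$.
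- Let $\theta=1$, $B\in L^2(0,T)$ and $D$ be bounded. Then $[y,z]_I$ is comparable to $|B^\top y+D^*z|_{2,I}$. Hence $V^-=V$, and covering means $|D(s)^*z|\ge\delta|z|$ on $N^d$ for a.e. $s\in I$. At $t=T$, condition (L) gives the surjectivity of $D$ that appears in [Pe, LW1].

**Example 4.7.** Let $n=m=d=1$, $\theta=0$ and $dX=u\,dt+D(t)u\,dW$. In both cases below, unobserved solutions satisfy $Z=-Y/D$, so that $V(t)=\{0\}$ exactly when $\int_t^TD^{-2}ds=\infty$.

- If $D(t)=(T-t)^\alpha$ with $\alpha\ge0$, the system is exactly controllable if and only if $\alpha\ge1/2$. For $\alpha<1/2$ we have $V(0)=\mathbb R$. For $\alpha\ge1/2$ we have $V(t)=\{0\}$ for $t<T$. Also $\mu_T(y)=|y|$, as one sees by taking $u$ proportional to $D^{-2}1_{[s,r]}$ and letting $r\uparrow T$.
- If $D(t)=t^\alpha$ with $\alpha\ge1/2$, then $V(0)=\{0\}$ and $V(t)=\mathbb R$ for $t>0$. All covering conditions hold, but right continuity fails at $0$. The system is not exactly controllable.

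### 4.2 The case of random coefficients

In this subsection $\theta=0$. We use the following hypothesis.

**(H2)** $\varrho(h):=\sup_{|I|\le h}\big\||H|_{2,I}\big\|_\infty\to0$ as $h\downarrow0$.

It holds when $D=0$, when $B,D$ are constant, and under the assumptions of [WYYY, Theorem 3.7]. It implies that $|H|_2$ is bounded, so Lemma 2.2 applies with a deterministic constant.

**Proposition 4.8.** *Let (H1) and (H2) hold, and let (1.1) be $L^p$-exactly controllable by $\mathcal U^p$. Then there is a constant $\delta>0$ such that, almost surely,*
$$\operatorname*{ess\,liminf}_{s\uparrow T}|P(s)z|+\operatorname*{ess\,limsup}_{s\uparrow T}|Q(s)z|\ge\delta|z|\quad\text{for all }z\in\mathbb R^{n\times d}.\tag{4.8}$$

*Proof.* Fix $\delta>0$ and $z$ with $|z|=1$. Suppose that the event $F$ on which (4.8) fails for this $z$ has positive probability. Put $F_t=\{\mathbb P(F|\mathcal F_t)>1/2\}$, so that $\mathbb P(F_t\triangle F)\to0$ as $t\uparrow T$.

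Let $\chi$ be the indicator of $\{s>t,\ |P(s)z|<\delta\}$. On $F$ we have $\int_t^T\chi\,ds>0$. Choose $\lambda=\lambda(t)$ so large that $\mathbb P(F\cap\{\lambda^2\int_t^T\chi\,ds<1\})\le T-t$, and set
$$\varphi(s)=\lambda1_{F_t}\chi(s)\,1_{\{\lambda^2\int_t^s\chi\,dr\le1\}} .$$
Then $|\varphi|_2\le1_{F_t}$, and $\|\varphi\|_{q,2}\to\mathbb P(F)^{1/q}$ as $t\uparrow T$.

Solve (2.1) forward with $Y(0)=0$ and $Z=\varphi z$. Put $M=\int_0^\cdot\varphi\,dW$. By (2.3), $\|Y-zM\|_{q,\infty}\to0$. Therefore
$$\|H^*Y+PZ\|_{q,2}\le K\varrho(T-t)+\delta\|\varphi\|_{q,2},$$
$$\|QY\|_{q,\infty}\le\delta\|M\|_{q,\infty}+\|M\|_{2q,\infty}\,\mathbb P\big(F_t\cap\{|Qz|_{\infty,[t,T]}>\delta\}\big)^{1/(2q)}+o(1).$$
The last probability tends to zero, and $\|M\|_{2q,\infty}\le K$. By (2.2), (3.1), Lemma 2.2 and BDG,
$$\|\varphi\|_{q,2}\le K\delta\|\varphi\|_{q,2}+o(1),$$
with $K$ independent of $z$ and $\delta$. This is impossible when $K\delta<1$. For such $\delta$, (4.8) holds almost surely on a countable dense set of unit matrices $z$. Its left side is Lipschitz and homogeneous in $z$, which completes the proof. ∎

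**Theorem 4.9.** *Let (H1) hold and $D=0$, so that $Q$ projects onto $\operatorname{Im}B$. For each $p\in(1,\infty)$, system (1.1) is $L^p$-exactly controllable by $\mathcal U^p$ if and only if there is a constant $\delta>0$ such that, almost surely,*
$$\operatorname*{ess\,limsup}_{s\uparrow T}|Q(s)y|\ge\delta|y|\quad\text{for all }y\in\mathbb R^n .$$

*Proof.* Necessity is (4.8) with $z=(y,0,\dots,0)$. Conversely, the condition and the continuity of $Y$ give $|QY|_\infty\ge\delta|Y(T)|$. By Lemma 2.2, this implies (3.1). ∎

In [WYYY, Theorem 3.2] it is assumed that $BB^\top\ge\delta I_n$, and the controls lie in $\mathcal U^r$ with $r<p$. Theorem 4.9 loses no integrability. It also shows that one scalar control can suffice, for instance when $B$ cycles through a basis of $\mathbb R^n$ on intervals accumulating at $T$. Its necessity part contains [WYYY, Theorem 3.3].

For $D$ of arbitrary rank we introduce one more hypothesis.

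**(H3)** There are $\delta>0$ and an $\mathbb R^{n\times n}$-valued Itô process $dS=S_0dt+\sum_kS_kdW_k$, with $S,S_0,\dots,S_d$ bounded, such that a.e. on $[0,T]\times\Omega$,
$$S=SQ,\qquad|Pz|^2+|Sz|^2\ge\delta|z|^2\quad\text{for all }z\in\mathbb R^{n\times d}.$$

Write $\hat Sy=(S_1y,\dots,S_dy)$. Define matrices $\Theta_1,\dots,\Theta_d$ by
$$(\Theta_1y,\dots,\Theta_dy)=-(P+S^\top S)^{-1}(H^*y+S^\top\hat Sy),\tag{4.9}$$
where $S^\top S$ acts on $\mathbb R^{n\times d}$ by left multiplication. Put
$$\hat A=A+\sum_k\Theta_k^\top C_k,\qquad\hat B=B+\sum_k\Theta_k^\top D_k,$$
and let $\Phi$ solve
$$d\Phi=-\hat A^\top\Phi\,dt+\sum_k\Theta_k\Phi\,dW_k,\qquad\Phi(0)=I_n .$$
We have $|\Theta_k|\le K(1+|H|)$. By (H2) and contraction on short intervals, $\Phi$ exists and $|\Phi|_\infty$ has moments of all orders.

**Theorem 4.10.** *Let (H1)–(H3) hold. For each $p\in(1,\infty)$, system (1.1) is $L^p$-exactly controllable by $\mathcal U^p$ if and only if the matrix*
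$$G=\mathbb E\int_0^T\frac{\Phi^\top\hat B\hat B^\top\Phi}{1+|\hat B|^2}\,dt$$
*is invertible.*

*Proof.* Let $(Y,Z)$ be an $L^q$-solution. The process $SY$ is continuous, and $|SY|_\infty\le K|QY|_\infty\le K[Y,Z]$. Moreover,
$$d(SY)=f\,dt+(SZ+\hat SY)\,dW,\qquad|f|\le K(|Y|+|Z|).$$
On $I=[a,b]$, BDG thus bounds $SZ+\hat SY$, while Lemma 2.2 bounds $PZ+H^*Y$. With (H3) and (2.3), we obtain
$$\|Z\|_{q,2,I}\le K\|[Y,Z]\|_q+K\big(\sqrt{b-a}+\varrho(b-a)\big)\big(\|Y(a)\|_q+\|Z\|_{q,2,I}\big).$$
On short intervals the last occurrence of $Z$ is absorbed. Iterating over a finite partition and using (2.3), we find
$$\|Y(T)\|_q\le K\big(|Y(0)|+\|[Y,Z]\|_q\big).\tag{4.10}$$

An unobserved solution has $SY=0$, and hence $SZ+\hat SY=0$. It also has $PZ+H^*Y=0$. Therefore $Z_k=\Theta_kY$, $Y=\Phi Y(0)$ and $\hat B^\top Y=0$, so that $GY(0)=0$. Conversely, every $y\in\ker G$ gives the unobserved $L^q$-solution $Y=\Phi y$, $Z_k=\Theta_kY$. Thus (3.1) fails if $G$ is singular.

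If $G$ is invertible, we use the classical compactness–uniqueness argument. Suppose that $\|Y_j(T)\|_q=1$ and $\|[Y_j,Z_j]\|_q\to0$. Along a subsequence, $Y_j(0)$ converges in $\mathbb R^n$. By (4.10), $Y_j(T)$ then converges in $L^q$. The limit defines a nonzero unobserved solution, which is impossible. Hence (3.1) holds. ∎

When $D$ is surjective one may take $S=0$. This covers the setting of [WYYY, Theorem 3.7], for any $d$.

**Corollary 4.11.** *Let (H1) hold with $B,D$ constant and deterministic, and let $p\in(1,\infty)$. System (1.1) is $L^p$-exactly controllable by $\mathcal U^p$ if and only if*
$$\operatorname{Im}D+(B\ker D)^d=\mathbb R^{n\times d}\tag{4.11}$$
*and the matrix $G$ constructed with $S=Q$ is invertible.*

*If $A,C$ are also constant and deterministic, the second condition can be replaced by the following one. The columns of the matrices $R\hat B$ span $\mathbb R^n$, where $R$ runs over all products of at most $n-1$ factors from $\hat A,\Theta_1^\top,\dots,\Theta_d^\top$, including the empty product.*

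*Proof.* Condition (4.11) says that $Pz=0$ and $Qz=0$ together imply $z=0$. It is necessary by Proposition 4.8, and it gives (H3) with $S=Q$. The first assertion now follows from Theorem 4.10.

For the second we argue as in [Pe]. If $Gy=0$, then $\hat B^\top\Phi y\equiv0$. Taking drift and diffusion parts repeatedly gives $y^\top R\hat B=0$ for every product $R$. Conversely, the vectors with this property form a subspace of $\ker\hat B^\top$ that is invariant under $\hat A^\top$ and the $\Theta_k$, hence under $\Phi$. They therefore lie in $\ker G$. The spans generated by products of increasing length stabilize by length $n-1$. ∎

For example, the system
$$dX_1=X_2\,dt+u_1\,dW,\qquad dX_2=u_2\,dt$$
has $\operatorname{rank}B=\operatorname{rank}D=1$. Condition (4.11) holds, $\Theta_1=0$, and $\operatorname{rank}(B,AB)=2$. So it is $L^p$-exactly controllable by $\mathcal U^p$ for every $p\in(1,\infty)$. By [LW1], it is not exactly controllable by square integrable controls.

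The next example shows that Theorem 4.2 does not extend to random coefficients. It satisfies (H1), (H2) and all of (H3) except the boundedness of $S_0,S_1$. A related dependence on $p$ is known for the closedness of spaces of stochastic integrals [GK]. Our test function is in the spirit of Pichorides [Pi].

**Example 4.12.** Let $d=1$ and $\ell=\pi/(2\sqrt2)$. Let $\tau$ be the first time at which $|\int_0^t(T-s)^{-1/2}dW|=\ell$. Then $\tau<T$ a.s. Put $\gamma(s)=(T-s)^{-1/2}1_{\{s\le\tau\}}$ and $\psi=\int_0^\cdot\gamma\,dW$. Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$dX=ie^{i\psi}u_1\,dt+e^{i\psi}u_2\,dW,\qquad(u_1,u_2)\in\mathbb R^2 .$$
*This system is $L^p$-exactly controllable by $\mathcal U^p$ for $1<p<2$, and is not for $p>2$.*

Here $H=0$ and $P+Q=I_2$. Write $e^{-i\psi}Y=y_1+iy_2$ and $e^{-i\psi}Z=z_1+iz_2$. By Lemma 2.2, $\|[Y,Z]\|_q$ is comparable to
$$O=\|y_2\|_{q,\infty}+\|z_1\|_{q,2}.$$

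Let $q<2$. The variable $|\gamma|_2^2$ has the law of the exit time of Brownian motion from $(-\ell,\ell)$. Hence $\mathbb E\exp(\frac q2|\gamma|_2^2)=1/\cos(\sqrt q\,\ell)<\infty$. So
$$Y=\exp\Big(i\psi+\frac12\int_0^\cdot\gamma^2ds\Big),\qquad Z=i\gamma Y$$
is a nonzero unobserved $L^q$-solution, and (3.1) fails.

Now let $q>2$, and take any $L^q$-solution, with $\eta=Y(T)$. Put $\alpha=z_1+\gamma y_2$ and $\beta=z_2-\gamma y_1$. Itô's formula gives
$$dy_1=\big(\tfrac12\gamma^2y_1+\gamma\beta\big)dt+\alpha\,dW,\qquad dy_2=-\gamma\big(\tfrac12\gamma y_2+z_1\big)dt+\beta\,dW.$$
The martingale $\psi$ is bounded, hence in BMO. The Emery and Fefferman inequalities (see [DT, Section 1]) then give
$$\|\gamma y\|_{q,2}\le K\|y\|_{q,\infty},\qquad\|\gamma z\|_{q,1}\le K\|z\|_{q,2}\tag{4.12}$$
for continuous adapted $y$ and progressively measurable $z$. With BDG applied to the equation for $y_2$, they yield $\|\alpha\|_{q,2}+\|\beta\|_{q,2}\le KO$.

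Let $g(x)=x^2-\ell^2-1/q+\lambda\cos(\sqrt2x)$. Then $g(\pm\ell)=-1/q$, and
$$g''+qg=1+q(x^2-\ell^2)+\lambda(q-2)\cos(\sqrt2x).$$
For large $\lambda$ we have $g(0)\ge0$, and $g''+qg\ge0$ on $[-\ell,\ell]$. The drift of $g(\psi)|y_1|^q$ is
$$\tfrac12\gamma^2(g''+qg)|y_1|^q+q|y_1|^{q-2}y_1\gamma(g\beta+g'\alpha)+\tfrac{q(q-1)}2g|y_1|^{q-2}\alpha^2 .$$
Localize, discard the first term, and pass to the limit by dominated convergence. Since $|\psi(T)|=\ell$, Hölder's inequality, (2.2) and (4.12) give
$$\mathbb E|y_1(T)|^q\le K\big(\|\eta\|_q^{q-1}O+\|\eta\|_q^{q-2}O^2\big).$$
Also $\|y_2(T)\|_q\le O$. Young's inequality now gives $\|\eta\|_q\le KO$, which is (3.1).

## 5 Norm optimal control problems

Let (H1) hold, and let $\mathbb X$ be a Banach space of controls whose natural map into $\mathcal U^p$ is bounded. Examples are $\mathcal U^p_\theta$ and the spaces of [WYYY], under the hypotheses made there. We now regard $\mathbb K$ as an operator on $\mathbb X$. Given $(x,\xi)\in\mathbb R^n\times L^p_{\mathcal F_T}$, consider the following two problems.

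**Problem (O).** Minimize
$$J(\eta)=\tfrac12\|\mathbb K^*\eta\|_{\mathbb X^*}^2+\langle x,Y(0)\rangle-\mathbb E\langle\xi,\eta\rangle$$
over $\eta\in L^q_{\mathcal F_T}$, where $Y$ solves (2.1) with $Y(T)=\eta$.

**Problem (N).** Minimize $\|u\|_{\mathbb X}$ over the controls that steer $x$ to $\xi$.

The next theorem is convex duality in the manner of Lions [Li] and [WYYY]. It links these problems to the criteria above.

**Theorem 5.1.** *Let (H1) hold and $p\in(1,\infty)$. System (1.1) is $L^p$-exactly controllable by $\mathbb X$ if and only if Problem (O) has a solution $\bar\eta$ for all $(x,\xi)$. In that case the infimum in Problem (N) equals $\sqrt{-2J(\bar\eta)}$.*

*If $\mathbb X$ is reflexive and strictly convex, these properties are also equivalent to the unique solvability of Problem (N) for all $(x,\xi)$. The optimal control is then the unique $\bar u\in\mathbb X$ with*
$$\langle\mathbb K^*\bar\eta,\bar u\rangle=\|\bar u\|_{\mathbb X}^2=\|\mathbb K^*\bar\eta\|_{\mathbb X^*}^2 .\tag{5.1}$$

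*Proof.* Put $\zeta=\xi-X(T;x,0)$. By (2.4), $J(\eta)=\frac12\|\mathbb K^*\eta\|^2-\mathbb E\langle\zeta,\eta\rangle$. Minimizing along lines gives
$$-2\inf J=s(\zeta)^2,\qquad s(\zeta)=\sup\{\mathbb E\langle\zeta,\eta\rangle:\|\mathbb K^*\eta\|\le1\}.$$
If $s(\zeta)<\infty$ for all $\zeta$, the uniform boundedness principle shows that $\mathbb K^*$ is bounded below. Thus $\mathbb K$ is onto.

Conversely, let $\mathbb K$ be onto. Then $J$ is convex, continuous and coercive on $L^q$, so it has a minimizer. Also $\operatorname{Im}\mathbb K^*=(\ker\mathbb K)^\perp$. By the Hahn–Banach theorem, $s(\zeta)=\inf\{\|u\|_{\mathbb X}:\mathbb Ku=\zeta\}$.

In a reflexive, strictly convex space this infimum is attained at exactly one $\bar u$. Minimality of $J$ along the line through $\bar\eta$ gives
$$\|\mathbb K^*\bar\eta\|^2=\mathbb E\langle\zeta,\bar\eta\rangle=s(\zeta)^2,$$
which is (5.1). By strict convexity, (5.1) has only one solution. Finally, solvability of Problem (N) for all data implies controllability. ∎

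For the spaces of the form $L^{\bar p}_{\mathbb F}(\Omega;L^\mu(0,T))$ in [WYYY, Theorem 5.1], Problem (N) is treated only for $\bar p=\mu$. Theorem 5.1 needs no such restriction, because $J$ uses the dual norm itself rather than an equivalent mixed Lebesgue norm.

In $\mathcal U^p$ the infimum need not be attained. Take $n=m=d=1$, $dX=u\,dt$, $x=0$ and $\xi=W(T)$. One can reach $W(t)$, $t<T$, at cost $\|W(t)\|_p$. By the open mapping theorem, the remainder costs at most $K\|W(T)-W(t)\|_p$. So the infimum is $\|W(T)\|_p$. A minimizer would satisfy $u(t)W(T)\ge0$ a.e. Given $\mathcal F_t$, the variable $W(T)$ takes both signs with positive probability, so this forces $u=0$.

We end by showing that a nonreflexive class is unavoidable when a deterministic $D$ is degenerate near $T$.

**Proposition 5.2.** *Let (H1) hold with $D$ deterministic. If (1.1) is $L^p$-exactly controllable by a reflexive space $\mathbb X$ as above, then $D(t)$ is surjective for a.e. $t$ in some interval $[T-h,T]$, $h>0$.*

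*Proof.* Otherwise, for all large $j$ there is a deterministic $Z_j$, supported in $I_j=[T-1/j,T]$, with $D^*Z_j=0$ and $|Z_j|_2=1$. Solve (2.1) forward from $Y_j(0)=0$. By (2.2), $\|Y_j(T)\|_q\ge1/K$. Fix $r\in(1,p)$. By (2.4), and (2.3) with the exponent conjugate to $r$,
$$\|\mathbb K^*Y_j(T)\|_{\mathbb X^*}\le K\sup_{\|u\|_{\mathbb X}\le1}\|Bu\|_{r,1,I_j}.$$
The set $\{Bu:\|u\|_{\mathbb X}\le1\}$ is weakly compact in $L^1([0,T]\times\Omega)$. By the Dunford–Pettis theorem it is uniformly integrable, so $\sup_u\|Bu\|_{1,1,I_j}\to0$. Interpolating with the bound on $\|Bu\|_{p,1}$, we see that the right side above tends to zero. Thus $\mathbb K^*$ is not bounded below, a contradiction. ∎

## References

[BDHPS] P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, *Stochastic Process. Appl.* 108 (2003), 109–129.

[BQT] R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006.

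[BSX] X. Bi, J. Sun and J. Xiong, Optimal control for controllable stochastic linear systems, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 98.

[DT] F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, *Probab. Theory Related Fields* 146 (2010), 291–336.

[GK] P. Grandits and L. Krawczyk, Closedness of some spaces of stochastic integrals, *Séminaire de Probabilités XXXII*, Lecture Notes in Math. 1686, Springer, 1998, 73–85.

[GLZ] D. Goreac, J. Li and X. Zhang, Controllability concepts for mean-field dynamics with reduced-rank coefficients, arXiv:2503.14278.

[Go] D. Goreac, A Kalman-type condition for stochastic approximate controllability, *C. R. Math. Acad. Sci. Paris* 346 (2008), 183–188.

[Li] J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, *SIAM Rev.* 30 (1988), 1–68.

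[LP] F. Liu and S. Peng, On controllability for stochastic control systems when the coefficient is time-variant, *J. Syst. Sci. Complex.* 23 (2010), 270–278.

[LW1] Q. Lü and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

[LW2] Q. Lü and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

[LYZ] Q. Lü, J. Yong and X. Zhang, Representation of Itô integrals by Lebesgue/Bochner integrals, *J. Eur. Math. Soc.* 14 (2012), 1795–1823.

[Pe] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994), 274–284.

[Pi] S. K. Pichorides, On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov, *Studia Math.* 44 (1972), 165–179.

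[ST] M. Sîrbu and G. Tessitore, Null controllability of an infinite dimensional SDE with state- and control-dependent noise, *Systems Control Lett.* 44 (2001), 385–394.

[Su] J. Sun, Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems, arXiv:2605.28242.

[Ta] S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, *SIAM J. Control Optim.* 42 (2003), 53–75.

[WYYY] Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, *Math. Control Relat. Fields* 7 (2017), 305–345. Statements and numbering refer to arXiv:1603.07789.
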